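# A Square-Root Law for the Sample Complexity of Sparse Spectrally Normalized Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Pitas, Davies and Vandergheynst showed that, for layers with $s$ non-zero entries per row and column, $s$ can replace the width in the spectrally normalized margin bound. Their bound still contains a sum of stable ranks, which can grow with the width. We determine the price of removing this sum. Let $d$ be the depth, and let $R$ be the input radius times the product of the spectral norms, divided by the margin. We prove that the sample complexity per class is at most $\min\{s^{(d+1)/2}R,\ s^d\}$, up to logarithms and a power of $d$. This holds for arbitrary widths, input dimension, biases and learned sparsity patterns. We construct networks that attain the bound whenever $s$ is a power of two and $R\gtrsim\sqrt{s\ln s}$. Thus spectral normalization reduces the sample complexity to roughly the square root of the number of weights that can affect an output, and no further. The dependence on $R$ is linear rather than quadratic.

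## 1 Introduction

Deep networks can fit random labels (Zhang et al., 2017), so their size alone cannot explain why they generalize. Margin bounds measure instead how sensitive the trained network is, relative to its margin. In the PAC-Bayesian bound of Neyshabur et al. (2018), this sensitivity is multiplied by the width of the network.

Pitas et al. (2018) replaced the width by a measure of the connectivity of each layer. Suppose that every layer has at most $s$ non-zero entries per row and column, that inputs have norm at most $B$, and that the margin is $\gamma$. Up to logarithms, their Theorem 4.2 asks for

$$d^2 s\,R^2\sum_{i=1}^d r_i \quad\text{samples, where}\quad R=\frac{B\prod_i\|W_i\|_2}{\gamma},\qquad r_i=\frac{\|W_i\|_F^2}{\|W_i\|_2^2}. \tag{1}$$

Their numerical comparison concentrates on the architectural constant, here $d^2s$. However, the stable ranks $r_i$ can be as large as the widths. It is natural to ask whether they can be removed too, leaving a bound in terms of $s$, $d$ and $R$ only.

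Some such bound exists, because fewer than $2s^d$ weights can affect each output. The question is where the truth lies between $\mathrm{poly}(s,d,R)$ and $s^d$.

**Contributions of this paper.**

- We construct row- and column-sparse networks that shatter about $\min\{s^{(d+1)/2}R,\ s^d\}$ points. Removing the stable ranks from (1) therefore has a cost exponential in the depth, even without biases.
- We prove a matching generalization bound. It needs only row sparsity, and it does not depend on the widths or the input dimension, even logarithmically.
- We also examine the assumption of Pitas et al. that a dense network can always be sparsified. We give an example where the width saved by sparsification necessarily reappears in $R^2$.

**Other related works.** The closest upper bound is that of Galanti et al. (2023) for networks of bounded fan-in. Expressed through $R$, it asks for about $s^dR^2$ samples in the worst case, and for $s^dR^2/n$ when the energy of the data is spread evenly over $n$ inputs. Path-based bounds (Neyshabur et al., 2015; Theisen et al., 2019) are also quadratic in $R$. Counting weights (Bartlett et al., 2019) gives about $s^d$ for a fixed sparsity pattern. The width-free bounds of Golowich et al. (2018), Hsu et al. (2021) and Shamir (2026) require control of Frobenius or other additional norms. To our knowledge, no distribution-free bound in terms of $s$, $d$ and $R$ improved on the growth rate $s^d$.

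For lower bounds, Daniely and Granot (2019) and Vardi et al. (2022) show that dense networks with one hidden layer and bounded spectral norms shatter a number of points that grows with the width. Our first layer is a variant of such constructions. Hadamard matrices were used for a related lower bound by Neyshabur et al. (2019).

Our upper bound borrows the unfolding of a network into paths from Neyshabur et al. (2015) and the exponential peeling argument from Golowich et al. (2018). The new step is to split the neurons by their number of paths to the outputs, so that the costs of the two parts add.

## 2 Preliminaries

Let $\phi$ be the ReLU and let $s,d,k\ge2$. We consider networks

$$f(x)=W_d\,\phi(\cdots\phi(W_1x+b_1)\cdots)+b_d\in\mathbb R^k,\qquad \|x\|_2\le B,$$

with arbitrary widths and input dimension. The margin loss is

$$L_\gamma(f)=\mathbb P\big[f(x)[y]\le\gamma+\max_{c\ne y}f(x)[c]\big],$$

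and $\hat L_\gamma$ is its empirical version on $m$ independent samples. The letter $C$ denotes universal constants.

**Definition 2.1.** A network is *$s$-sparse* if every row of every $W_i$ has at most $s$ non-zero entries. It is *doubly $s$-sparse* if this also holds for every column. It is *normalized* if $B=1$ and $\|W_i\|_2\le1$ for all $i$.

Pitas et al. consider doubly sparse layers without biases. By homogeneity of $\phi$, the map $x\mapsto f(Bx)/(B\prod_i\|W_i\|_2)$ is a normalized network with the same sparsity pattern. This rescaling turns the margin $\gamma$ into $1/R$.

**Definition 2.2.** A family of networks *$\gamma$-shatters* a set of points if each point can be given two admissible labels with the following property. For every choice of one admissible label per point, some network in the family classifies all points correctly with margin greater than $\gamma$.

The following standard lemma turns shattering into a limit on generalization bounds and on learning algorithms.

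**Lemma 2.1.** *Suppose that a family $\gamma$-shatters $M$ points.*

1. *For every $m$ there is a distribution under which, with probability at least $1/16$, some $f$ in the family has*
$$L_0(f)-\hat L_\gamma(f)\ge\tfrac18\min\{1,\sqrt{M/m}\}.$$
2. *Every learning algorithm given $m\le M/2$ samples has expected error at least $1/4$ on some distribution for which a member of the family has $L_\gamma=0$.*

## 3 Layerwise Constructions

We store the labels in the first layer, which consists of many small independent blocks. Each data point activates one block, and the remaining layers carry the response of that block to the output. Throughout this section $p=2^\nu\ge2$ and $\mu=2\sqrt{\ln 2p}$.

### 3.1 The Memory Layer

A single block stores its labels in the $\ell_1$ norm of its activations. A parameter $q$ trades the number of labels against the size of the response.

**Lemma 3.1.** *Let $q\le p/2$ be a power of two. There are at least $pq/4$ vectors $x_\omega\in\mathbb R^p$, of norm at most $1/\sqrt2$, with the following property. For all signs $(y_\omega)$ there is a $p\times p$ matrix $G$ with $\|G\|_2\le1$ such that, for every $\omega$, the entries of $\phi(Gx_\omega)$ are at most $p^{-1/2}$ and*

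$$\|\phi(Gx_\omega)\|_1=\frac{\sqrt p}{36\mu}\Big(\mu+\frac{y_\omega}{\sqrt q}\Big). \tag{2}$$

### 3.2 The Collecting Layers

A normalized summation tree with $d-1$ layers collects $p^{d-1}$ neurons and attenuates each by $p^{-(d-1)/2}$. We can reduce the attenuation by first spreading each activation over $K$ neurons with a fast Hadamard transform and then applying the ReLU. Spreading uses up depth, so fewer neurons can be collected.

**Lemma 3.2.** *Let $K$ be a power of two with $1\le K\le p^{(d-2)/2}$, and divide $p^{d-1}/K$ coordinates into blocks of size $p$. There is a doubly $p$-sparse network with $d-1$ layers, each of spectral norm at most one, with the following property. Every $z$ that is supported on one block and has entries in $[0,p^{-1/2}]$ is mapped to the scalar*

$$\theta\,K\,p^{-(d-1)/2}\,\|z\|_1, \tag{3}$$

*where $\theta\in\{\frac12,1\}$ depends only on the block. The same output is obtained if the biases are replaced by suitable vectors of norm at most $2$ that depend only on the block.*

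We gain a factor $K$ in the margin and lose a factor $K$ in the number of blocks. This is the source of the linear dependence on $R$.

### 3.3 The Full Network

Combining the two lemmas gives the lower bound.

**Theorem 3.3 (Lower Bound).** *Let $\rho\ge1$ and $\gamma=1/(150\rho\sqrt{\ln2p})$. Normalized doubly $p$-sparse networks of depth $d$ with $k$ outputs $\gamma$-shatter at least*

$$\frac{k}{24}\,\min\big\{p^{d/2}\rho^2,\ \ p^{(d+1)/2}\rho,\ \ p^d\big\} \tag{4}$$

*points. Normalized doubly $(p+2)$-sparse networks without biases shatter the same number of points with margin $\gamma/(9d)$. In both cases the sparsity pattern is fixed in advance, and only the first layer depends on the labels.*

Take $k=2$ and $\rho=1$ in the bias-free construction. It has $R=O(d\sqrt{\ln p})$ and shatters $\Omega(p^{d/2})$ points. Its widths, and hence its stable ranks, are $O(dp^{d/2})$. Letting $d$ grow shows that $\sum_i r_i$ in (1) cannot be replaced by $(\sum_i r_i)^{1-\epsilon}\,\mathrm{poly}(s,d,R)$ for any $\epsilon>0$. This holds already for $s=4$.

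## 4 Generalization Bound

We now show that no sparse network does substantially better. Consider a normalized $s$-sparse network, and delete all nodes with no path to an output. Let $\pi(v)$ be the number of paths from $v$ to the outputs, with $\pi=1$ at an output. Row sparsity gives

$$\sum_{v\text{ in layer }i}\pi(v)\le ks^{d-i},\qquad 0\le i\le d. \tag{5}$$

Fix $K\ge1$. Call a neuron in layers $1,\dots,d$ *heavy* if $\pi(v)\ge K$, and *light* otherwise. Inputs and heavy neurons are called *sources*. Since $\pi$ cannot increase along an edge, all predecessors of a heavy neuron are sources, and all successors of a light neuron are light.

By (5) there are at most $2ks^{d-1}/K$ heavy neurons, so we can afford to count their weights. Light neurons may be numerous, but each lies on few paths to the outputs. We will show that they form a network of small path norm on top of the sources.

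To handle the biases, let $z_v(x)$ be the activation of $v$ at $x$ minus its activation at $0$. For an input node, $z_u(x)$ is the corresponding coordinate of $x$. Let $\beta_v$ be the pre-activation of $v$ at $0$, and put $\phi_\beta(t)=\phi(t+\beta)-\phi(\beta)$. The network then takes the *centered form*

$$g_v=\sum_u w_{vu}z_u,\qquad z_v=\phi_{\beta_v}(g_v)\ \ (v\text{ hidden}),\qquad f[c]=\beta_c+g_c\ \ (c\text{ an output}). \tag{6}$$

On a sample of size $m$, we regard $z_u$ and $g_v$ as vectors in $\mathbb R^m$. Define

$$\lambda_u=\|z_u\|_2\ \text{ for sources},\qquad \lambda_v=\sum_u|w_{vu}|\,\lambda_u\ \text{ for light neurons}.$$

**Lemma 4.1 (Path Bound).** *Let $K>1$. Consider an $s$-sparse network of the form (6) in which every row and column has Euclidean norm at most $1$. Suppose that, at every sample point, the vector $(z_u)$ of each layer $0,\dots,d-1$ has norm at most $2$. Then*

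$$\sum_{c\text{ output}}\lambda_c\le2d\sqrt{ksKm}.$$

This lemma is the central step of the upper bound, so we prove it here. The remaining proofs are in the Appendix.

*Proof.* For a path $P$, let $w_P$ be the product of its weights. For a light neuron $v$, put

$$t_v=\sum_{u\text{ source}}|w_{vu}|\lambda_u,\qquad a_v=\sum_{P:\,v\to\text{outputs}}|w_P|.$$

Unrolling the definition of $\lambda$ gives $\sum_c\lambda_c=\sum_{v\text{ light}}a_vt_v$.

Fix a layer, and let $v$ range over its light neurons and $u$ over the sources of the preceding layer. Each $t_v$ has at most $s$ terms. Cauchy–Schwarz and the column bound give

$$\sum_vt_v^2\le s\sum_u\lambda_u^2\sum_vw_{vu}^2\le s\sum_u\lambda_u^2\le4sm.$$

Each $a_v$ has fewer than $K$ terms. By the row bound, the sum of $w_P^2$ over all paths from this layer to a given output is at most $1$. Hence $\sum_va_v^2\le Kk$. The layer therefore contributes at most $2\sqrt{ksKm}$, and there are $d$ layers. ∎

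The light part thus costs about $ksKR^2$ samples, and the heavy part about $ks^d/K$. Balancing the two gives our upper bound. Write

$$\Psi(R)=\min\{s^{(d+1)/2}R,\ s^d\}.$$

**Theorem 4.2 (Generalization Bound).** *For every distribution on inputs of norm at most $B$, the following holds with probability at least $1-\delta$. For every $\gamma>0$ and every $s$-sparse network of depth $d$ with non-zero weight matrices,*

$$L_0(f)\le\hat L_\gamma(f)+C\sqrt{\frac{k\,d^2\,\Psi(R)\,\ln(skdmR)+\ln(1/\delta)}{m}}, \tag{7}$$

*where $R=\max\{1,\ B\prod_i\|W_i\|_2/\gamma\}$.*

The bound is uniform over sparsity patterns, so it applies to a network that was pruned using the training set. Together with Theorem 3.3, it identifies the capacity of the class.

**Corollary 4.3.** *Let $s$ be a power of two and let $R\ge150\sqrt{s\ln2s}$. Let $M^*$ be the largest number of points, in any input dimension, that are $(1/R)$-shattered by normalized $s$-sparse networks of depth $d$. Then*

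$$\frac{k\,\Psi(R)}{C\sqrt{\ln s}}\ \le\ M^*\ \le\ C\,k\,\Psi(R)\,d^3\ln(skdR).$$

*The same holds for doubly $s$-sparse networks. For $150\sqrt{\ln2s}\le R<150\sqrt{s\ln2s}$, the lower bound loses at most a further factor $\sqrt s$.*

Since $\Psi(R)\ge s^{d/2}$, the powers of $d$ are themselves polylogarithmic in the sample complexity.

## 5 Examples

### 5.1 The Cost of Sparsification

In (1) and (7), the spectral norms are those of the sparse network. They can be much larger than those of the dense network it replaces.

**Proposition 5.1.** *Let $s$ be a power of two, $n=s^d$ and $S=\{0,e_1,\dots,e_n\}\subset\mathbb R^n$. There is a scalar-valued dense network $f$ of width $2n$, with $\prod_i\|W_i\|_2=2$, such that:*

1. *Some doubly $s$-sparse network of depth $d$ equals $f$ on $S$ and has $\prod_i\|W_i\|_2^2=n$.*
2. *Every $s$-sparse network of depth $d$ that is within $1/4$ of $f$ on $S$ has $\prod_i\|W_i\|_2^2\ge n/4$.*

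Here an exact sparsification exists, as Pitas et al. assume. It replaces the width $2n$ by $s$ in the bound, but it multiplies $R^2$ by $\Omega(n)$.

### 5.2 Comparison of Generalization Bounds

Table 1 expresses each bound through $s$, $d$ and $R$ alone. For (1) we use $r_i\le ks^{d-i}$, which follows from (5) and is attained by trees.

**Table 1.** Worst-case sample sizes for $k=2$, without logarithms and powers of $d$.

| Result | Sample size |
|---|---|
| Pitas et al. (2018) | $s^dR^2$ |
| Galanti et al. (2023) | $s^dR^2$ |
| Counting weights | $s^d$ |
| Theorem 4.2 | $\min\{s^{(d+1)/2}R,\ s^d\}$ |
| Lower bound, under the hypotheses of Corollary 4.3 | $\min\{s^{(d+1)/2}R,\ s^d\}$ |

## 6 Discussion

The stable ranks can be removed from the bound of Pitas et al. for sparse layers, and the best possible replacement for (1) is essentially $k\Psi(R)$. The same quantity governs both directions of the proof: the number of paths from a neuron to the outputs.

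Some gaps remain. For $R$ below about $\sqrt s$, our bounds differ by up to $\sqrt s$. When $s$ is not a power of two, the construction uses the largest power of two below it. Without biases it uses two extra connections per neuron. For $s=p+2$ this loses a power of $d$ and a factor at most $e^{2d/p}$, which is constant when $d=O(s)$.

Finally, Theorem 4.2 covers convolutional layers, since they are sparse, but the lower bound uses freely chosen connections. It does not claim exponential capacity for stacks of small contiguous filters.

## 7 Appendix

We use the following known results. The variables $\xi_j$ and $\xi_{jc}$ are independent uniform signs.

**(A) Rademacher bound** (Mohri et al., 2018, Theorem 3.3). For a class of $[0,1]$-valued losses, with probability at least $1-\delta$, every $\ell$ in the class satisfies

$$\mathbb E\ell\le\frac1m\sum_j\ell(x_j,y_j)+\frac2m\,\mathbb E_\xi\sup_{\ell'}\sum_j\xi_j\ell'(x_j,y_j)+3\sqrt{\frac{\ln(2/\delta)}{2m}}.$$

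**(B) Contraction** (Ledoux and Talagrand, 1991, equation (4.20)). If $\varphi$ is $1$-Lipschitz with $\varphi(0)=0$, $T\subset\mathbb R^m$ is bounded and $\eta>0$, then

$$\mathbb E\exp\Big(\eta\sup_{t\in T}\sum_j\xi_j\varphi(t_j)\Big)\le\mathbb E\exp\Big(\eta\sup_{t\in T}\sum_j\xi_jt_j\Big).$$

**(C) Vector contraction** (Maurer, 2016). If each $h_j:\mathbb R^k\to\mathbb R$ is $L$-Lipschitz for the Euclidean norm, then for any class of $\mathbb R^k$-valued functions $g$,

$$\mathbb E\sup_g\sum_j\xi_jh_j(g(x_j))\le\sqrt2L\,\mathbb E\sup_g\sum_{j,c}\xi_{jc}g_c(x_j).$$

**(D) Sauer–Shelah lemma.** A subset of $\{\pm1\}^N$ with more than $2^{N-1}$ elements realizes all sign patterns on some set of at least $N/2$ coordinates.

### 7.1 Proof of Lemma 2.1

For the first part, discard points so that $M\le m$. Draw a point uniformly, and draw its label uniformly from its two admissible labels. Let $T_j$ be the difference between the numbers of times that point $j$ receives each label. A network that realizes the majority labels has

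$$L_0=\tfrac12,\qquad \hat L_\gamma=\tfrac12-D,\qquad D=\frac1{2m}\sum_j|T_j|.$$

We have $\mathbb ET_j^2=m/M$ and $\mathbb ET_j^4\le4(m/M)^2$. Hölder's inequality gives $\mathbb E|T_j|\ge\frac12\sqrt{m/M}$, so $\mathbb ED\ge\frac14\sqrt{M/m}$. Cauchy–Schwarz gives $\mathbb ED^2\le M/(4m)$. By the Paley–Zygmund inequality, $D\ge\frac12\mathbb ED$ with probability at least $1/16$.

For the second part, fix a uniformly random admissible labelling and draw points uniformly. At least half of the points are unseen, and on each of them the algorithm errs with probability at least $1/2$. Some labelling therefore gives expected error at least $1/4$. ∎

### 7.2 Proof of Lemma 3.1

Let $H\in\mathbb R^{p\times p/2}$ consist of $p/2$ non-constant columns $h_j$ of the normalized Sylvester–Hadamard matrix. These columns are orthonormal, have entries $\pm p^{-1/2}$, and are orthogonal to $\mathbf 1$. Divide their indices into $p/(2q)$ groups of size $q$.

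For a group $I$, call $Y\in\{\pm1\}^{I\times I}$ *good* if

$$\|Y\|_2\le8\sqrt q\qquad\text{and}\qquad\Big\|\sum_{j\in I}Y_{ji}h_j\Big\|_\infty\le\mu\sqrt{q/p}\quad\text{for all }i\in I.$$

Take $Y$ uniformly at random. The unit sphere of $\mathbb R^q$ has a $\frac14$-net of size at most $9^q$, and $\|Y\|_2\le2\max u^\top Yv$ over pairs of net points. By Hoeffding's inequality, the first condition fails with probability at most $81^qe^{-8q}<\frac14$. The second fails with probability at most $2pq\,e^{-\mu^2/2}\le\frac14$.

More than half of the matrices are therefore good. By (D), good matrices realize all sign patterns on some set of at least $q^2/2$ positions. Let $\Gamma$ be the union of these sets over all groups, so that $|\Gamma|\ge pq/4$.

Given signs on $\Gamma$, choose a block-diagonal matrix $Y$ with good blocks that realizes them. Set

$$G=\frac19H\,\big[\,Y/\sqrt q\ \ \ I_{p/2}\,\big],\qquad x_{(j,i)}=\frac1{2\mu}(e_i,\ \mu e_j)\quad\text{for }(j,i)\in\Gamma.$$

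Then $\|G\|_2\le\sqrt{65}/9\le1$. Since $\mu>1$, we have $\|x_{(j,i)}\|_2\le1/\sqrt2$. Moreover,

$$Gx_{(j,i)}=\frac1{18\mu}\Big(\frac{HYe_i}{\sqrt q}+\mu h_j\Big).$$

By goodness, the second term in the bracket dominates the first in every coordinate. Each coordinate is therefore zero or has the sign of $h_j$, and has magnitude at most $p^{-1/2}/9$. Consequently,

$$\|\phi(Gx_{(j,i)})\|_1=\tfrac12\big\langle\mathbf 1+\sqrt p\,h_j,\ Gx_{(j,i)}\big\rangle=\frac{\sqrt p}{36\mu}\Big(\mu+\frac{Y_{ji}}{\sqrt q}\Big).\qquad∎$$

### 7.3 Proof of Lemma 3.2

Write $K=2^\kappa$ and $N=(d-1)\nu-\kappa$. The assumption on $K$ says that $N\ge\kappa+\nu$. Index the coordinates by $\{0,1\}^N$, and define a block by fixing the first $N-\nu$ bits.

We use two operations, each acting on a single bit of the index:

$$\mathsf T=\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix},\qquad \mathsf S=\frac1{\sqrt2}\begin{pmatrix}1&1\end{pmatrix}.$$

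Apply $\mathsf T$ to bits $1,\dots,\kappa$, and then $\mathsf S$ to bits $N,N-1,\dots,1$. This is a list of $(d-1)\nu$ operations. Cut it into consecutive groups of $\nu$, and call their products $A_2,\dots,A_d$. Each operation has norm one and at most two non-zero entries per row and column. Hence each $A_i$ is doubly $p$-sparse and has norm at most one.

Let $t=1+\lceil\kappa/\nu\rceil$. Then $\kappa\le(t-1)\nu<N$, and in particular $t\le d-1$. After $A_2,\dots,A_t$, all the operations $\mathsf T$ have been applied, and none of the first $\kappa$ bits has been summed. Put $v_1=z$ and $v_i=A_iv_{i-1}$.

We first evaluate $A_d\cdots A_{t+1}\phi(v_t)$. Let $\alpha$ be the first $\kappa$ bits of the block, and let $r$ be the number of operations $\mathsf S$ among $A_2,\dots,A_t$. Then

$$v_t=K^{-1/2}\chi_\alpha\otimes z',\qquad z'\ge0,\qquad\|z'\|_1=2^{-r/2}\|z\|_1,$$

where $\chi_\alpha\in\{\pm1\}^K$ is a Walsh character. It has $\theta K$ positive entries, with $\theta=1$ if $\alpha=0$ and $\theta=\frac12$ otherwise. The remaining $N-r$ operations sum the entries of $\phi(v_t)$ with weight $2^{-(N-r)/2}$. The result is $\theta K^{1/2}2^{-N/2}\|z\|_1$, which is (3).

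It remains to make the other ReLUs act as the identity. Those after layer $t$ already do, since their inputs are non-negative. For the earlier ones, choose vectors $c_i\ge|v_i|$ for $1<i<t$, and set $c_1=c_t=0$. Give layer $i$ the bias

$$b_i=c_i-A_ic_{i-1},\qquad 2\le i\le t,$$

and set all other biases to zero. By induction, layer $i<t$ has activation $v_i+c_i\ge0$, and layer $t$ has activation $\phi(v_t)$. Since $\|v_i\|_2\le\|z\|_2\le1$, the choice $c_i=\mathbf 1$ works for every block.

For the last assertion, note that the layers $i<t$ contain only operations $\mathsf T$. Thus $v_i=u_i\otimes z|_{\text{block}}$ for a unit vector $u_i$ that depends only on the block. We may then take $c_i=|u_i|\otimes p^{-1/2}\mathbf 1$. This has norm one, so $\|b_i\|_2\le2$. ∎

### 7.4 Proof of Theorem 3.3

**The network.** A *module* consists of $p^{d-2}/K$ matrices from Lemma 3.1, placed block-diagonally, followed by the ReLU and the network of Lemma 3.2. Place $k$ modules in parallel on disjoint inputs, one per class. Group them into $\lfloor k/2\rfloor\ge k/3$ pairs.

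A data point is specified by a pair, a block and an index $\omega$. It places $x_\omega$ at that block in both modules of the pair, and zero elsewhere, so its norm is at most one. Its admissible labels are the two classes of the pair. To realize a labelling, store the corresponding signs $y_\omega$ in the first module and $-y_\omega$ in the second.

All other modules output zero. By (2) and (3), the two active outputs are positive, and the correct one exceeds the other by at least

$$\frac{K}{36\mu\sqrt q\,T},\qquad\text{where }T=p^{(d-2)/2}.$$

Each pair has at least $p^{d-1}q/(4K)$ data points.

**The parameters.** Let $q$ be the largest power of two not exceeding $\min\{\rho^2,p/2\}$. Let $K$ be the largest power of two not exceeding $\max\{1,T\sqrt q/\rho\}$. Then

$$K\le T,\qquad K\ge\frac{T\sqrt q}{2\rho},\qquad q\ge\tfrac12\min\{\rho^2,p\}.$$

The margin is at least $1/(72\mu\rho)>\gamma$. The number of points per pair is at least

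$$\tfrac14\min\{p^{d-1}q,\ p^{d/2}\sqrt q\,\rho\}\ \ge\ \tfrac18\min\{p^{d/2}\rho^2,\ p^{(d+1)/2}\rho,\ p^d\},$$

which proves (4).

**Removing the biases.** Let $b_i$ be the block-dependent vectors from Lemma 3.2. For each active module, append the non-negative vectors $\sqrt d\,\phi(b_i)$ and $\sqrt d\,\phi(-b_i)$ to the data point, for $2\le i\le d$. For inactive modules, append zeros. These additions do not depend on the labels.

Carry the two vectors to layer $i-1$ by identity blocks, and replace $A_i$ by

$$\big[\,A_i\ \ \ d^{-1/2}I\ \ \ {-d^{-1/2}}I\,\big].$$

The resulting network has no biases, is doubly $(p+2)$-sparse, and gives the same outputs. Each layer has norm at most $\sqrt{1+2/d}$, and each input has squared norm at most $1+8d(d-1)\le9d^2$. Dividing each layer by $\sqrt{1+2/d}$ and each input by $3d$ reduces the margin by a factor at most $3ed<9d$.

Each module has width at most $2d\,p^{d-1}/K$. For $\rho=1$ this is at most $4d\,p^{d/2}$, as claimed in Section 3.3. ∎

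### 7.5 Proof of Theorem 4.2

We first treat normalized networks and a fixed $\gamma\in(0,1]$. Put $\Lambda=\ln(skdm/\gamma)$, and let $1\le K\le s^d$. We use the ramp loss

$$\ell(a,y)=\max_{c\ne y}\psi\Big(\frac{a[y]-a[c]}\gamma\Big),\qquad\psi(t)=\min\{1,\max\{0,1-t\}\}.$$

It lies between the losses defining $L_0$ and $L_\gamma$, and it is $(\sqrt2/\gamma)$-Lipschitz in $a$. Fix the sample. By (A), it suffices to bound

$$\mathcal R=\mathbb E\sup_f\sum_j\xi_j\,\ell(f(x_j),y_j).$$

We will use three properties of $\phi_\beta(t)$. It is $1$-Lipschitz in each of $t$ and $\beta$. It vanishes at $t=0$. For $|t|\le1$, it is unchanged when $\beta$ is clipped to $[-1,1]$.

**Step 1: bounding the offsets.** Each layer of a normalized network is $1$-Lipschitz. Hence each layer's vector $(z_u(x))$ has norm at most one, and $|g_v(x)|\le1$. We may therefore assume that $\beta_v\in[-1,1]$ for hidden neurons.

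The loss depends only on the differences $f[c]-f[c']$, clipped to $[-1,1]$. Sort the output offsets $\beta_c$, and shrink every gap larger than $3$ to $3$. Since $|g_c-g_{c'}|\le2$, the clipped differences do not change. After a common shift, we may assume that $\beta_c\in[0,3k]$.

**Step 2: rounding the heavy part.** Let

$$\tau=\frac{\gamma}{km(3s)^d}.$$

Let $J$ be the set of input coordinates that have magnitude at least $\tau$ at some sample point. Then $|J|\le m/\tau^2$. Form a network $\tilde f$ on the same graph as follows:

- Set the inputs outside $J$ to zero.
- Round the incoming weights of heavy neurons towards zero, to multiples of $\tau$.
- Round the offsets of heavy neurons and of outputs in the same way.

Let $\Delta_i$ be the largest resulting change of a coordinate in layer $i$, over the sample. Then $\Delta_0\le\tau$ and $\Delta_i\le s\Delta_{i-1}+(s+1)\tau$. Hence $\Delta_i\le(3s)^i\tau$.

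Each output changes by at most $\gamma/(km)$, so each loss changes by at most $1/m$. By (5), layer $i$ has at most $ks^{d-i}$ nodes, so its Euclidean norm changes by at most one. Rounding towards zero does not increase row or column norms. Thus $\tilde f$ satisfies the hypotheses of Lemma 4.1 whenever $K>1$.

The *core* of $\tilde f$ consists of its output offsets and a list of its heavy neurons in layer order. For each heavy neuron, we record its offset and at most $s$ pairs of a weight and a predecessor. A predecessor is named by an element of $J$ or by an earlier position in the list. Edges from inputs outside $J$ are omitted.

There are at most $2ks^{d-1}/K$ heavy neurons. A core is therefore described by $O(ks^d/K)$ symbols, each with at most $\tau^{-C}$ possible values. Since $\ln(1/\tau)\le Cd\Lambda$, the number $\mathcal N$ of cores satisfies

$$\ln\mathcal N\le C\,kd\Lambda\,s^d/K. \tag{8}$$

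**Step 3: the light part.** Fix a core. Let $X$ be the supremum of $\sum_j\xi_j\ell(\tilde f(x_j),y_j)$ over all rounded networks with this core. If $K=1$, every neuron is heavy, so the core determines the losses and $\mathbb EX=0$. Assume now that $K>1$.

The core determines the vectors $z_u\in\mathbb R^m$ of the heavy neurons and of the inputs in $J$. Let $\mathcal G$ consist of $0$ and of the non-zero vectors among these, scaled to unit norm. Then $|\mathcal G|\le\tau^{-C}$. Writing $\mathrm{absconv}$ for the symmetric convex hull, define

$$\mathcal A_0=\mathrm{absconv}\,\mathcal G,\qquad\mathcal A_{i+1}=\mathrm{absconv}\{\phi_\beta(a):a\in\mathcal A_i,\ \beta\in\mathbb R\}.$$

All these sets lie in the unit ball of $\mathbb R^m$, so it suffices to take $\beta\in[-1,1]$. They increase with $i$, because $\phi_1$ is the identity on $[-1,1]$. They depend only on the core and the sample, and not on the wiring of the light neurons.

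For $\lambda>0$ we have $\phi_\beta(\lambda a)=\lambda\phi_{\beta/\lambda}(a)$. By induction on the layers, a light neuron $v$ in layer $i$ has $g_v\in\lambda_v\mathcal A_{i-1}$, and also $z_v\in\lambda_v\mathcal A_i$ if it is hidden. In particular, every output satisfies

$$g_c\in\lambda_c\mathcal A_d. \tag{9}$$

Let $Z_i=\sup_{a\in\mathcal A_i}\langle\xi,a\rangle\ge0$. Choose a grid of $md$ points such that every $\beta\in[-1,1]$ is within $1/(md)$ of the grid. Then

$$Z_{i+1}\le\frac1d+\max_{\beta\text{ in the grid},\ \pm}\ \sup_{a\in\mathcal A_i}\langle\xi,\pm\phi_\beta(a)\rangle.$$

Exponentiate, bound the maximum by a sum, and apply (B). This gives

$$\mathbb Ee^{\eta Z_{i+1}}\le2md\,e^{\eta/d}\,\mathbb Ee^{\eta Z_i}.$$

Also $\mathbb Ee^{\eta Z_0}\le2|\mathcal G|e^{\eta^2/2}$. Let $Z_d^{(c)}$ be the copy of $Z_d$ formed with the signs $(\xi_{jc})_j$. Jensen's inequality and optimization over $\eta$ give

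$$\mathbb E\max_{c\le k}Z_d^{(c)}\le1+\sqrt{2\ln\big(2k|\mathcal G|(2md)^d\big)}\le C\sqrt{d\Lambda}.$$

The output offsets are fixed by the core, so each loss is a fixed $(\sqrt2/\gamma)$-Lipschitz function of $(g_c(x_j))_c$. By (C), (9) and Lemma 4.1,

$$\mathbb EX\le\frac2\gamma\cdot2d\sqrt{ksKm}\cdot\mathbb E\max_cZ_d^{(c)}\le C\sqrt{\frac{mk\Lambda\,d^3sK}{\gamma^2}}. \tag{10}$$

**Step 4: combining the cores.** The losses lie in $[0,1]$, so changing one sign changes $X$ by at most $2$. The bounded differences inequality gives $\mathbb Ee^{\eta(X-\mathbb EX)}\le e^{\eta^2m/2}$. Including the rounding error from Step 2, we obtain

$$\mathcal R\le1+\max_{\text{cores}}\mathbb EX+\sqrt{2m\ln\mathcal N}. \tag{11}$$

Choose $K=\max\{1,\ \gamma s^{(d-1)/2}/d\}$. If $K>1$, then

$$\frac{d^3sK}{\gamma^2}=\frac{d\,s^d}{K}=\frac{d^2s^{(d+1)/2}}\gamma=d^2\Psi(1/\gamma).$$

If $K=1$, then $\mathbb EX=0$ and $ds^d\le d^2\Psi(1/\gamma)$. In both cases, (8), (10) and (11) give

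$$\mathcal R\le C\sqrt{mk\,d^2\,\Psi(1/\gamma)\,\Lambda}.$$

By (A), this proves the bound for normalized networks at the fixed margin $\gamma$, with $1/\gamma$ in place of $R$.

**Step 5: arbitrary norms and margins.** Apply this result with margin $2^{-j}$ and failure probability $\delta2^{-j-1}$, for every $j\ge0$. Given $f$ and $\gamma$, normalize $f$ as in Section 2 and take $j=\lceil\log_2R\rceil$. The empirical loss of the normalized network at margin $2^{-j}$ is at most $\hat L_\gamma(f)$, and $2^j\le2R$. The extra term $\ln2^{j+1}$ is absorbed in (7). ∎

### 7.6 Proof of Corollary 4.3

For the lower bounds, apply Theorem 3.3 with $p=s$ and $\rho=R/(150\sqrt{\ln2s})$. The first term of the minimum in (4) is at least the second when $\rho\ge\sqrt s$. For $1\le\rho<\sqrt s$, it is smaller by a factor at most $\sqrt s$.

For the upper bound, suppose that $M$ points are shattered. Compare Lemma 2.1 with Theorem 4.2, taking $m=M$ and $\delta=1/32$. This gives $M\le Ckd^2\Psi(R)\ln(skdMR)$. Solving for $M$ and using $\ln\Psi(R)\le d\ln s$ gives the claim. ∎

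### 7.7 Proof of Proposition 5.1

Let $H\in\mathbb R^{2n\times n}$ be as in Section 7.2, and put $f(x)=\sqrt{2/n}\;\mathbf 1^\top\phi(Hx)$. The product of its spectral norms is $2$. We have $f(0)=0$ and $f(e_j)=1$ for all $j$.

The complete $s$-ary tree of depth $d$ with unit weights agrees with $f$ on $S$. Each of its layers has norm $\sqrt s$, which proves the first part.

Now let $g$ be any $s$-sparse network of depth $d$ within $1/4$ of $f$ on $S$. The ReLU is $1$-Lipschitz, so $|g(e_j)-g(0)|$ is at most the sum of $|w_P|$ over the paths from input $j$ to the output. There are at most $s^d=n$ paths in total. Every row of $W_i$ has norm at most $\|W_i\|_2$, so $\sum_Pw_P^2\le\prod_i\|W_i\|_2^2$. Therefore

$$\frac n2\le\sum_j|g(e_j)-g(0)|\le\sum_P|w_P|\le\sqrt n\,\prod_i\|W_i\|_2.\qquad∎$$
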